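\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dft}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{notat}{Notation}

\begin{document}

\title[A short proof for weighted sample covariance]{A short proof of the asymptotic equation behind non-linear shrinkage for weighted sample covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Oriol's theorem on the Ledoit--P\'ech\'e functionals of a weighted sample covariance. The samples are exchanged one at a time with multiples of the population covariance, and a single linear recursion controls the error. The only probabilistic estimate is the variance of a quadratic form, so four moments suffice instead of twelve. We identify exactly which discontinuous test functions are admissible. We then recover the shrinkage and eigenvector overlap formulas.
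\end{abstract}

\maketitle

\section*{Introduction}
When the dimension is comparable to the number of samples, the eigenvalues of a sample covariance are distorted images of the true ones \cite{MP}. Non-linear shrinkage corrects them and keeps the sample eigenvectors. Ledoit and P\'ech\'e \cite{LP} showed that the optimal correction can be read from the limit of
\[
\Theta_n^g(z)=\frac1n\tr\big((B_n-zI)^{-1}g(T_n)\big),
\]
where $B_n$ is the sample covariance and $T_n$ the true one.

For time series, the samples often carry unequal weights. The limiting spectrum of the weighted model is given in \cite{Zhang}, its density and support are analyzed in \cite{CH}, and a rotation-invariant estimator appears in \cite{BABP}. The main theorem of Oriol \cite[Theorem 2.2]{Oriol} gives the almost sure limit of $\Theta_n^g$ in this model, and his shrinkage and overlap formulas are derived from it. His proof treats $g=1$ through a four-term error decomposition, a series of resolvent estimates and an extraction of subsequences. It then passes in turn to the identity, to polynomials, to continuous functions and to functions with discontinuities.

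The limit can also be reached through general deterministic equivalents of the resolvent. Rubio and Mestre \cite{RM} treat i.i.d.\ entries with more than eight moments. Louart \cite{Louart} treats independent real columns, with rates and under weaker moment conditions, by leave-one-out identities, replacements of classes of columns and stability of the fixed-point equation. The short proofs that we know of cover special cases. Yaskov \cite{Yaskov} takes $T_n=I$, equal weights and $g=1$. Benaych-Georges \cite{BG} takes Gaussian data and equal weights, and relates $g(\tau)=\tau$ to $g=1$ in probability. Both derive an approximate identity for expected traces and invoke a separate concentration theorem.

We use an interpolation in the manner of Lindeberg \cite{Lindeberg}. Adding the samples one at a time goes back to \cite{MP}. The closest earlier argument is due to Cheng and Montanari \cite{CM}, in their dimension-free analysis of ridge regression. They compensate each new sample by removing a multiple of the true covariance, chosen adaptively so that traces of the resolvent are nearly martingales. Cheng \cite{Cheng} runs such an interpolation along a deterministic path. We claim neither of these ideas.

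Our contribution is to show that, suitably set up, the interpolation gives the full weighted theorem with almost no estimates. The compensation for each weight is read directly from the limiting equation. After division by $\sqrt{-z}$, one deterministic bound controls every inverse and every denominator. The error then obeys a linear recursion, and its random terms are adapted, so a variance computation already gives almost sure convergence. There is no approximate fixed-point equation to solve, hence no stability analysis and no passage to subsequences. No high-moment inequality, concentration theorem, exceptional event or stopping time is needed, and all functions $g$ are treated at once.

The whole proof is in Appendix \ref{apxA}. Appendices \ref{apxB} and \ref{apxC} are not needed for it. They show that the other limit theorems of \cite{Oriol} also follow quickly.

\section{Notation, definitions and hypotheses}
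We keep the notation of \cite{Oriol}. We write $\|\cdot\|$ for the operator norm, $\C_+$ for the open upper half-plane, $\R^*$ for $\R\setminus\{0\}$, and $\Rightarrow$ for convergence against bounded continuous functions. A distribution function and its measure share the same symbol.

\begin{notat}[Weighted sample covariance]
The noise $Z_n$ has size $n\times N$, and $c_n=n/N$. The true covariance $T_n$ is Hermitian positive definite of size $n\times n$, and $W_n$ is diagonal with positive entries $w_1,\dots,w_N$. With $y_1,\dots,y_N$ the columns of $Y_n=T_n^{1/2}Z_n$, we set
\[
B_n=\frac1N Y_nW_nY_n^*=\frac1N\sum_{k=1}^N w_k\,y_ky_k^*.
\]
\end{notat}

\begin{notat}[Spectra and eigenvectors]
The empirical distribution of the eigenvalues of a Hermitian matrix $A$ is $F^A$. The eigenvalues and orthonormal eigenvectors of $B_n$ are $(\lambda_i,u_i)$, and those of $T_n$ are $(\tau_j,v_j)$.
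\end{notat}

\begin{as}
The following hypotheses hold throughout.
\begin{itemize}
\item[H1:] The entries of $Z_n$ are independent, real or complex, centered and of variance one. Their fourth absolute moments are at most a constant $\kappa$.
\item[H2:] The pair $(T_n,W_n)$ is independent of $Z_n$.
\item[H3:] $c_n\to c\in\,]0,\infty[$.
\item[H4:] The spectrum of $T_n$ lies in a fixed interval $[h_1,h_2]\subset\,]0,\infty[$, and $F^{T_n}\Rightarrow H$ a.s.\ for a non-random $H$.
\item[H5:] The weights lie in a fixed interval $[d_1,d_2]\subset\,]0,\infty[$, and $F^{W_n}\Rightarrow D$ a.s.\ for a non-random $D$.
\end{itemize}
\end{as}

\begin{rmk}
These are the hypotheses of \cite{Oriol}, except that twelve moments are required there, and $T_n$ is taken independent of $W_n$. The entries of $Z_n$ may have different laws. See also Remark \ref{trunc} on H4 and H5.
\end{rmk}

\section{\texorpdfstring{$\Theta^g$}{Theta} characterization and non-linear shrinkage oracle formulas}

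\begin{dft}[$\Theta_n^g$]
For a bounded Borel function $g$ and $z\in\C_+$, let
\[
\Theta_n^g(z)=\frac1n\tr\big((B_n-zI)^{-1}g(T_n)\big)=\frac1n\sum_{i,j=1}^n\frac{|u_i^*v_j|^2\,g(\tau_j)}{\lambda_i-z}.
\]
Only the values of $g$ on $[h_1,h_2]$ matter. The superscript $(k)$ stands for $g(\tau)=\tau^k$.
\end{dft}

\subsection{Asymptotic equation on \texorpdfstring{$\Theta^g$}{Theta}}
Here is the main theorem.

\begin{thm}\label{main}
Assume H1--H5. For each $z\in\C_+$, the equation
\begin{equation}\label{eqX}
X=-\int\frac{\delta}{z-\delta c\int\frac{\tau}{\tau X+1}\,dH(\tau)}\,dD(\delta)
\end{equation}
has exactly one solution $X(z)$ in $\C_+$. Let $g$ be a bounded Borel function, and set
\[
\Theta^g(z)=-\frac1z\int\frac{g(\tau)}{\tau X(z)+1}\,dH(\tau).
\]
\begin{itemize}
\item[(i)] For each $z\in\C_+$, almost surely, $\displaystyle \Theta_n^g(z)+\frac1z\int\frac{g(\tau)}{\tau X(z)+1}\,dF^{T_n}(\tau)\to0$.
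\item[(ii)] Let $g$ have finitely many discontinuities. If one of them, $\nu$, is an atom of $H$, assume that $F^{T_n}(\{\nu\})\to H(\{\nu\})$ a.s. Then, for each $z\in\C_+$, $\Theta_n^g(z)\to\Theta^g(z)$ almost surely.
\item[(iii)] For any bounded Borel $g$, the conclusion of (ii) holds if and only if $g\,dF^{T_n}\Rightarrow g\,dH$ a.s.
\end{itemize}
\end{thm}

Appendix \ref{apxA} contains the proof. The case $g=1$ says that $F^{B_n}\Rightarrow F$ a.s., where $F$ has Cauchy--Stieltjes transform $m:=\Theta^{(0)}$.

\begin{rmk}[Discontinuities at atoms of $H$]
Part (ii) is Theorem 2.2 of \cite{Oriol}, which is printed without a condition at the atoms of $H$. Some condition is needed. If $T_n=(1+1/n)I$ and $g=\mathbf 1_{]-\infty,1]}$, then $\Theta_n^g=0$ for all $n$, whereas $\Theta^g(z)=-1/(z(X(z)+1))\neq0$. The last step of the proof in \cite{Oriol} tacitly uses $\int g\,dF^{T_n}\to\int g\,dH$. By (iii), Theorem \ref{main} covers every case in which the printed statement is true, and (i) describes $\Theta_n^g$ in all cases.
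\end{rmk}

The applications use boundary values, denoted $\check X(\lambda)=\lim_{z\in\C_+\to\lambda}X(z)$, and likewise $\check\Theta^g$ and $\check m$. The next statement is \cite[Theorem 2.3]{Oriol}. The existence of $\check X$ on $\R^*$ is due to Couillet and Hachem \cite{CH}.

\begin{thm}[Boundary values]\label{bdry}
Assume H1--H5, and let $g$ be bounded and Borel. For $\lambda\in\R^*$, the limit $\check X(\lambda)$ exists, $\int|\tau\check X(\lambda)+1|^{-2}dH(\tau)<\infty$, and
\[
\check\Theta^g(\lambda)=-\frac1\lambda\int\frac{g(\tau)}{\tau\check X(\lambda)+1}\,dH(\tau).
\]
If $c>1$, then $\check X(0)$ exists and is positive. If $c<1$, then $\check\Theta^g(0)$ exists and equals
\[
\check m(0)\,\frac{\int g(\tau)\tau^{-1}dH(\tau)}{\int\tau^{-1}dH(\tau)}.
\]
\end{thm}

The case $\lambda\ne0$ is proved in Appendix \ref{apxB}, and the origin in Appendix \ref{apxC}.

\subsection{Oracle shrinkage formulas}
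Among matrices with eigenvectors $u_1,\dots,u_n$, the closest to $T_n$ in Frobenius norm has eigenvalues $u_i^*T_nu_i$, and the closest to $T_n^{-1}$ has eigenvalues $u_i^*T_n^{-1}u_i$.

\begin{dft}[$\Delta_n$ and $\Psi_n$, from \cite{LP}]
For $x\in\R$, let
\[
\Delta_n(x)=\frac1n\sum_{i:\,\lambda_i\le x}u_i^*T_nu_i,\qquad \Psi_n(x)=\frac1n\sum_{i:\,\lambda_i\le x}u_i^*T_n^{-1}u_i.
\]
\end{dft}

\begin{thm}[Covariance and precision shrinkage]\label{shrink}
Assume H1--H5. Almost surely, for all $x\in\R$, $\Delta_n(x)\to\int_{]-\infty,x]}h\,dF$ and $\Psi_n(x)\to\int_{]-\infty,x]}t\,dF$, where for $\lambda\neq0$
\[
h(\lambda)=\frac{\int\tau^2|\tau\check X(\lambda)+1|^{-2}dH(\tau)}{\int\tau|\tau\check X(\lambda)+1|^{-2}dH(\tau)},\qquad
t(\lambda)=\frac{\int|\tau\check X(\lambda)+1|^{-2}dH(\tau)}{\int\tau|\tau\check X(\lambda)+1|^{-2}dH(\tau)}.
\]
If $c\le1$, then $F$ has no atom at $0$. If $c>1$, then
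\[
h(0)=\frac1{(c-1)\check X(0)},\qquad t(0)=\frac c{c-1}\int\frac{dH(\tau)}\tau-\check X(0).
\]
\end{thm}

These are Theorems 2.4 and 2.5 of \cite{Oriol}, with $c=1$ now allowed. They are proved in Appendix \ref{apxC}.

\section{Sample and population eigenvector overlap}

\begin{dft}[Overlap measure]
Let $\mu_n$ be the probability measure on $\R_+\times[h_1,h_2]$ obtained by placing a mass $|u_i^*v_j|^2/n$ at $(\lambda_i,\tau_j)$ for each pair $(i,j)$. Its distribution function is the $\Phi_n$ of \cite{LP,Oriol}.
\end{dft}

\begin{thm}\label{overlap}
Assume H1--H5. Almost surely, $\mu_n\Rightarrow\phi(\lambda,\tau)\,dH(\tau)\,dF(\lambda)$, where
\[
\phi(\lambda,\tau)=\frac{\tau|\tau\check X(\lambda)+1|^{-2}}{\int s|s\check X(\lambda)+1|^{-2}dH(s)}\quad\text{if }\lambda\ne0,
\qquad
\phi(0,\tau)=\frac c{(c-1)(\tau\check X(0)+1)}\quad\text{if }c>1.
\]
\end{thm}

This is Theorem 3.1 of \cite{Oriol}, again with $c=1$ allowed. It is proved in Appendix \ref{apxC}.

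\section{Conclusion}
Inside a normalized trace of the resolvent, a sample of weight $w$ acts as a multiple of $T_n$ with an explicit coefficient depending on $w$. Making this exchange $N$ times gives the limit of $\Theta_n^g$ for all $g$ at once. The argument works under four moments, as the experiments of \cite{Oriol} suggested. It is made for fixed $z$: its constants grow exponentially near the positive real axis, so it gives no local law.

\section{Appendix: Proof of Theorem \ref{main}}\label{apxA}
Fix $z\in\C_+$, and let $\zeta$ be the square root of $-z$ with $\eta:=\Re\zeta>0$. For $w\ge0$ and $s$ in the half-plane $\Pi=\{\Re s\ge0\}$, put
\[
f_w(s)=\frac w{\zeta+ws}=\frac{w(\bar\zeta+w\bar s)}{|\zeta+ws|^2}\in\Pi.
\]
Since $|\zeta+ws|\ge\eta$, we have
\begin{equation}\label{lip}
|f_w(s)|\le w/\eta,\qquad |f_w(s)-f_w(s')|\le(w/\eta)^2|s-s'|\qquad(s,s'\in\Pi).
\end{equation}

\subsection{The fixed point}
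The cone used below is standard (see \cite[Theorem 1.1]{Louart}), as is the use of holomorphic self-maps for such equations (see \cite{BB}).

\begin{lem}\label{fixed}
Equation \eqref{eqX} has a unique solution $X\in\C_+$, and $|X|\le d_2/\Im z$. Moreover $X=b/\zeta$, where $a,b\in\Pi$ satisfy
\begin{equation}\label{system}
a=c\int f_\tau(b)\,dH(\tau),\qquad b=\int f_\delta(a)\,dD(\delta).
\end{equation}
\end{lem}

\begin{proof}
Each $f_w$ preserves the closed convex cone $S=\R_+\zeta+\R_+\bar\zeta\subset\Pi$. Composing the two maps in \eqref{system} therefore gives a continuous self-map of $\{b\in S:|b|\le d_2/\eta\}$, and Brouwer's theorem gives a solution $(a,b)$. Put $X=b/\zeta$. Then $c\int\frac{\tau}{\tau X+1}dH=\zeta a$, so $X$ solves \eqref{eqX}. Also $\Im X\ge0$, because $\bar\zeta/\zeta=-|z|/z\in\C_+$.

Call $\Gamma(X)$ the right side of \eqref{eqX}. When $\Im X\ge0$, its denominator has imaginary part at least $\Im z$, so $\Gamma(X)\in\C_+$ and $|\Gamma(X)|\le d_2/\Im z$. Thus our solution lies in $\C_+$. Finally, $\Gamma$ is a bounded holomorphic self-map of $\C_+$. It is not the identity, so by Schwarz's lemma it has at most one fixed point.
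\end{proof}

\subsection{Quadratic forms}
Let $A=A_n$ be $n\times n$ matrices of uniformly bounded norm, with $(A_n,T_n,W_n)$ independent of $Z_n$. We will take $A=g(T_n)$. We write $T=T_n$, and $C$ for non-random constants independent of $n$ and $k$. Let $\mathcal F_k$ be generated by $A,T,W_n$ and the first $k$ columns of $Z_n$, and put
\[
\xi_k(Q)=\frac1N\big|y_k^*Qy_k-\tr(TQ)\big|.
\]

\begin{lem}\label{quad}
For each $n$, let $Q_1,\dots,Q_N$ be matrices such that $Q_k$ is $\mathcal F_{k-1}$-measurable and $\|Q_k\|\le C$. Then $\frac1N\sum_{k=1}^N\xi_k(Q_k)\to0$ almost surely.
\end{lem}

\begin{proof}
Write $\xi_k=\xi_k(Q_k)$ and $R=T^{1/2}Q_kT^{1/2}$. The $k$-th column $x$ of $Z_n$ is independent of $\mathcal F_{k-1}$, and
\[
y_k^*Q_ky_k-\tr(TQ_k)=\sum_iR_{ii}(|x_i|^2-1)+\sum_{i<j}R_{ij}\bar x_ix_j+\sum_{i>j}R_{ij}\bar x_ix_j.
\]
Given $\mathcal F_{k-1}$, each of the three sums has orthogonal terms, so
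\[
\E[\xi_k^2\mid\mathcal F_{k-1}]\le3\kappa\tr(RR^*)/N^2\le C/N.
\]
In particular $\E[\xi_k\mid\mathcal F_{k-1}]\le C/\sqrt N$. The martingale differences $\xi_k-\E[\xi_k\mid\mathcal F_{k-1}]$ are orthogonal, so their average over $k$ has second moment at most $C/N^2$. This is summable in $n$, so that average tends to $0$ almost surely.
\end{proof}

\subsection{Exchanging the samples}

\begin{lem}\label{swap}
Almost surely,
\begin{equation}\label{equiv}
\frac1n\tr\Big(A\Big[(B_n-zI)^{-1}+\frac1z(XT+I)^{-1}\Big]\Big)\to0.
\end{equation}
\end{lem}

\begin{proof}
For $0\le k\le N$, let
\[
G_k=\Big(\zeta I+\frac1N\sum_{j\le k}\frac{w_j}\zeta\,y_jy_j^*+\frac1N\sum_{j>k}f_{w_j}(a)\,T\Big)^{-1}.
\]
For $k\ge1$, define $P_k$ by the same formula without the term $j=k$. Then $P_k$ is $\mathcal F_{k-1}$-measurable. Since $1/\zeta$ and $f_{w_j}(a)$ lie in $\Pi$, each matrix $M$ that we invert satisfies $\Re(x^*Mx)\ge\eta|x|^2$ for all $x\in\C^n$. Hence $M$ is invertible, $\|M^{-1}\|\le1/\eta$, and $x^*M^{-1}x\in\Pi$. We follow the error
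\[
e_k=\Big|\frac1N\tr(TG_k)-a\Big|+\frac1N\big|\tr\big(A(G_k-G_0)\big)\big|.
\]

\emph{The endpoints.} We have $G_N=\zeta(B_n-zI)^{-1}$. By H5 and \eqref{system}, $\frac1N\sum_jf_{w_j}(a)\to b$ a.s. So $G_0$ differs by $o(1)$ in norm from
\[
(\zeta I+bT)^{-1}=-\frac\zeta z(XT+I)^{-1}.
\]
It therefore suffices to prove that $e_N\to0$. Moreover $\frac1N\tr(TG_0)=c_n\int f_\tau(b)\,dF^{T}(\tau)+o(1)\to a$ by H4 and \eqref{system}, so $e_0\to0$ a.s.

\emph{One exchange.} Write $P=P_k$, $y=y_k$, $w=w_k$ and $s=y^*Py/N\in\Pi$. The Sherman--Morrison formula and the resolvent identity give
\[
G_k=P-\frac{f_w(s)}N\,Pyy^*P,\qquad G_{k-1}=P-\frac{f_w(a)}N\,PTG_{k-1}.
\]
The second identity shows that $\|G_{k-1}-P\|\le C/N$. Consequently
\begin{equation}\label{sa}
|s-a|\le\xi_k(P)+C/N+e_{k-1},
\end{equation}
and, for $L\in\{T,A\}$,
\[
\Big|\tr\big(L(G_k-G_{k-1})\big)\Big|\le\Big|f_w(a)\,\frac{\tr(TPLP)}N-f_w(s)\,\frac{y^*PLPy}N\Big|+\frac CN.
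\]
By \eqref{lip}, the right side is at most $C\big(|s-a|+\xi_k(PLP)+1/N\big)$. With \eqref{sa}, this yields
\[
e_k\le\Big(1+\frac CN\Big)e_{k-1}+\frac CN\,\varepsilon_k,\qquad
\varepsilon_k:=\xi_k(P_k)+\xi_k(P_kTP_k)+\xi_k(P_kAP_k)+\frac1N.
\]

\emph{Summation.} Iterating, $e_N\le\exp(C)\big(e_0+\frac CN\sum_k\varepsilon_k\big)$. This tends to $0$ almost surely by Lemma \ref{quad}.
\end{proof}

\subsection{End of the proof}
Part (i) is Lemma \ref{swap} with $A=g(T_n)$. The function $\tau\mapsto(\tau X+1)^{-1}$ is bounded and continuous on $\R_+$, so (i) gives the ``if'' part of (iii).

For (ii), let $E$ be the finite set of discontinuities of $g$. For $\nu\in E$ we have $F^{T_n}(\{\nu\})\to H(\{\nu\})$ a.s., by assumption if $\nu$ is an atom of $H$ and by the portmanteau theorem otherwise. So the restrictions of $F^{T_n}$ to $\R\setminus E$ converge weakly to that of $H$, for which $g$ is continuous almost everywhere. Hence $g\,dF^{T_n}\Rightarrow g\,dH$ a.s., and (ii) follows. This proves the theorem of \cite{Oriol}.

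It remains to see that the condition in (iii) is necessary. Suppose that $\Theta_n^g(ik)\to\Theta^g(ik)$ a.s.\ for all integers $k\ge1$. The signed measures $g\,dF^{T_n}-g\,dH$ on $[h_1,h_2]$ are bounded in total variation. By (i), almost surely, for each of their weak limit points $\rho$ the function $x\mapsto\int(\tau x+1)^{-1}d\rho(\tau)$ vanishes at all the points $X(ik)$. These points are non-zero and tend to $0$, where the function is analytic. So all moments of $\rho$ vanish, and $\rho=0$. \qed

\begin{rmk}\label{trunc}
If H4 and H5 are read as restricting only the supports of $H$ and $D$, then Lemma \ref{swap} still holds, and so do (i) and (ii). The proof uses no lower bound on $T_n$ or $W_n$, so it applies to $\min(T_n,2h_2)$ and $\min(W_n,2d_2)$. Almost surely, this truncation alters $o(n)$ eigenvalues. It thus changes each inverse in \eqref{equiv} by a matrix of rank $o(n)$ and bounded norm.
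\end{rmk}

\section{Appendix: Proof of Theorem \ref{bdry} away from the origin}\label{apxB}
We follow the Cauchy--Schwarz argument of \cite[Lemmas 3.1--3.3]{CH}, with an ending that needs no separate case for Dirac masses.

For $z\in\C_+$, take $\zeta,a,b$ as in Lemma \ref{fixed}, and put $p(\tau)=(\zeta/\tau+b)^{-1}$ and $q(\delta)=(\zeta/\delta+a)^{-1}$. Let $\langle\cdot\rangle$ denote integration against $c\,dH$ for functions of $\tau$, and against $dD$ for functions of $\delta$. Then \eqref{system} reads $a=\langle p\rangle$, $b=\langle q\rangle$. Taking real parts gives $\Re a>\langle|p|^2\rangle\Re b$ and $\Re b>\langle|q|^2\rangle\Re a$, so
\begin{equation}\label{prod}
\langle|p|^2\rangle\langle|q|^2\rangle\le1.
\end{equation}

Let $z\to\lambda\ne0$, so that $\zeta\to\zeta_0\ne0$. If $|b|\to\infty$ along a sequence, then $a\to0$ and so $b\to\int\delta\,dD/\zeta_0$, which is absurd. Thus $b$ stays bounded, and symmetrically so does $a$. Then $|p|$ and $|q|$ are bounded below, so by \eqref{prod} both are bounded in $L^2$.

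Along a sequence on which $(a,b)$ converges, Fatou's lemma shows that $p$ and $q$ have finite limits almost everywhere and that these satisfy \eqref{prod}. By the $L^2$ bound, the convergence also holds in $L^1$. So the limits satisfy $a=\langle p\rangle$ and $b=\langle q\rangle$.

Let $(a,b,p,q)$ and $(a',b',p',q')$ be two such limits, and suppose $b\ne b'$. Integrating $p-p'=(b'-b)pp'$ and $q-q'=(a'-a)qq'$ gives $\langle pp'\rangle\langle qq'\rangle=1$. By \eqref{prod},
\[
c\iint\big|p'(\tau)q'(\delta)-\overline{p(\tau)q(\delta)}\big|^2\,dH(\tau)\,dD(\delta)\le1+1-2=0.
\]
So $p'q'=\overline{pq}$ almost everywhere, and integration in $\delta$ gives $b'p'(\tau)=\overline{bp(\tau)}$ for $H$-almost every $\tau$. With $X=b/\zeta_0$ and $X'=b'/\zeta_0$, this says
\[
\frac{\tau X'}{\tau X'+1}=\frac{\tau\bar X}{\tau\bar X+1},
\]
so $X'=\bar X$. Both $X$ and $X'$ have non-negative imaginary part, hence $X=X'$, a contradiction.

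Therefore $\check X(\lambda)$ exists, and $p$ converges in $L^1(H)$ to a limit in $L^2(H)$. Since $\Theta^g(z)=\zeta^{-1}\int g(\tau)\tau^{-1}p(\tau)\,dH(\tau)$, the formula for $\check\Theta^g(\lambda)$ follows. \qed

\section{Appendix: Proof of the overlap and shrinkage formulas}\label{apxC}

\subsection{The limit measure}
Almost surely, $\Theta_n^g(z)\to\Theta^g(z)$ for all monomials $g$ and all $z$ in a countable dense subset of $\C_+$. On this event, every vague limit point $\mu$ of $(\mu_n)$ satisfies
\begin{equation}\label{mu}
\iint\frac{g(\tau)}{\lambda-z}\,d\mu(\lambda,\tau)=\Theta^g(z)
\end{equation}
for these $g$ and $z$. This determines $\mu$, which is thus non-random. Identity \eqref{mu} extends to every $z\in\C_+$ by Theorem \ref{main}. It extends to bounded Borel $g$ because both sides integrate $g$ against a finite complex measure on $[h_1,h_2]$. Since $X(iy)\to0$ as $y\to\infty$, we have $-iy\,m(iy)\to1$, so $\mu$ has mass one. Hence $\mu_n\Rightarrow\mu$ a.s., and $F$ is the first marginal of $\mu$.

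For $g\ge0$, let $\mu^g$ and $\mu_n^g$ be the first marginals of $g(\tau)\,d\mu$ and $g(\tau)\,d\mu_n$. The transform of $\mu^g$ is $\Theta^g$, which extends continuously to $\C_+\cup\R^*$ by Appendix \ref{apxB}. By Stieltjes inversion, $\mu^g$ has on $\R^*$ the density
\[
\frac1\pi\Im\check\Theta^g(\lambda)=\frac{\Im\check X(\lambda)}{\pi\lambda}\int\frac{\tau g(\tau)}{|\tau\check X(\lambda)+1|^2}\,dH(\tau).
\]
Comparing with $g=1$ gives $d\mu=\phi\,dH\,dF$ on $\{\lambda\ne0\}$.

\subsection{The origin}
When $T_n=I$ and $W_n=I$, equation \eqref{eqX} becomes $czm^2+(z+c-1)m+1=0$. This is the equation of the Mar\v cenko--Pastur law $F_c$, which consists of a mass $(1-1/c)_+$ at $0$ and a density on $[(1-\sqrt c)^2,(1+\sqrt c)^2]$ \cite{MP}.

In general, by the min-max principle, each eigenvalue of $B_n$ is at least $h_1d_1$ times the corresponding eigenvalue of $Z_nZ_n^*/N$. So $F(x)\le F_c(x/(h_1d_1))$ for all $x$. On the other hand, $F^{B_n}(0)\ge(1-1/c_n)_+$ because $B_n$ has rank at most $N$, and $\limsup F^{B_n}(0)\le F(0)$. Hence
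\begin{equation}\label{atom}
F^{B_n}(0)\to F(0)=(1-1/c)_+\quad\text{a.s.}
\end{equation}
If $c\ne1$, it also follows that $F$ has no mass in a punctured neighborhood of $0$. Since $\mu^g\le\|g\|_\infty F$, the function $\Theta^g(z)+\mu^g(\{0\})/z$ then extends holomorphically near $0$. We let $z\to0$ in the identity
\[
1+zm(z)=-zX(z)\Theta^{(1)}(z),
\]
which is immediate from the definition of $\Theta^g$.

If $c<1$, we get $-zX(z)\to1/\check\Theta^{(1)}(0)\in\,]0,\infty[$. Thus $\Theta^g(z)\to\check\Theta^{(1)}(0)\int g(\tau)\tau^{-1}dH(\tau)$, and $g=1$ identifies the constant as $\check m(0)/\int\tau^{-1}dH$.

If $c>1$, then $1+zm(z)\to1/c$, while $-z\Theta^{(1)}(z)$ has a finite limit which is at least $h_1F(0)>0$. So $\check X(0)$ exists and is positive, and
\begin{equation}\label{zero}
\mu^g(\{0\})=\lim_{z\to0}\big(-z\Theta^g(z)\big)=\int\frac{g(\tau)}{\tau\check X(0)+1}\,dH(\tau).
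\end{equation}
Dividing by $F(0)=1-1/c$ gives $\phi(0,\tau)$. This completes the proofs of Theorems \ref{bdry} and \ref{overlap}. \qed

\subsection{Proof of Theorem \ref{shrink}}
The functions $\Delta_n$ and $\Psi_n$ are the distribution functions of $\mu_n^g$ for $g(\tau)=\tau$ and $g(\tau)=1/\tau$. Almost surely $\mu_n^g\Rightarrow\mu^g$, and $\mu^g$ has no atom in $\R^*$, so they converge at every $x\ne0$. For $x>0$,
\[
0\le\mu_n^g([0,x])-\mu_n^g(\{0\})\le\|g\|_\infty\big(F^{B_n}(x)-F^{B_n}(0)\big).
\]
Letting $n\to\infty$ with \eqref{atom}, and then $x\downarrow0$, gives convergence at $0$ as well.

By Theorem \ref{overlap}, the limits have densities $h(\lambda)=\int\tau\phi(\lambda,\tau)\,dH(\tau)$ and $t(\lambda)=\int\tau^{-1}\phi(\lambda,\tau)\,dH(\tau)$ with respect to $F$. For $\lambda\ne0$ these are the stated formulas. For $\lambda=0$ and $c>1$, write $X=\check X(0)$. By \eqref{zero} with $g=1$, we have $\int(\tau X+1)^{-1}dH=1-1/c$. The stated values then follow from
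\[
\frac\tau{\tau X+1}=\frac1X\Big(1-\frac1{\tau X+1}\Big),\qquad\frac1{\tau(\tau X+1)}=\frac1\tau-\frac X{\tau X+1}.
\]
This ends the proof. \qed

\end{document}
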